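# Polyhedral evolution inclusions with power-law memory realize every closed convex control-to-state map

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider finite-dimensional integro-differential inclusions on $[0,1]$ given by one scalar convolution kernel and finitely many linear inequalities with constant coefficients. State constraints and hidden auxiliary states are allowed, and solutions are absolutely continuous. For power-law kernels, and more generally for integrable analytic kernels with a unique continuation property, the observed solution sets are exactly the bounded linear images of closed convex subsets of separable Banach spaces. In particular, every multimap with closed convex graph from $L^r$ controls ($1\le r<\infty$) to absolutely continuous states, both with finite-dimensional values, is realized. For given dimensions one polyhedral cone suffices, and only a real parameter in the initial condition varies. For every integrable analytic kernel other than an exponential polynomial, the observed attainable sets are exactly the convex Suslin sets. Solvability is then a non-Borel property of the parameter, and it is $\Sigma^1_1$-complete for rational data if the kernel is computable. It follows that every Borel dual problem satisfying weak duality has a gap on some member of a fixed one-parameter family.

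**Keywords:** integro-differential inclusion; convex process of evolution; control-to-state map; attainable set; Suslin set; duality gap

## 1. Introduction

Convex evolution problems can be studied at two levels. At the abstract level, Mokhtar-Kharroubi (2023) reduces the inclusion $(x,u,\dot x)\in E(t)$ to a multimap with closed convex graph between Banach spaces. He obtains strong duality and a system of optimality when zero is interior to the range of this multimap. In his last section, the same reduction is applied to

$$\Big(x(t)+\int_0^t k(s,t)x(s)\,ds,\ u(t),\ \dot x(t)\Big)\in E(t)\ \text{ a.e.},\qquad x(0)\in\Omega. \tag{1}$$

At the concrete level, one expects much more from finitely many linear inequalities with constant coefficients. For a class of continuous linear programs, Shindin and Weiss (2015, 2020) obtain duality without a Slater condition, a finite description of optimal solutions, and a finite algorithm. Constraint qualifications can also be removed by enlarging the dual problem. See Ramana (1997) for semidefinite programs and Thibault (1997) for sequential multipliers.

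We ask what the constant polyhedral case of (1) retains beyond closedness and convexity. The inclusions studied are

$$\big(x(t)+M(\kappa*x)(t),\ \dot x(t)\big)\in E\ \text{ a.e. on }J:=[0,1],\qquad x(0)\in\Omega. \tag{2}$$

Here $E\subset\mathbb R^{2n}$ and $\Omega\subset\mathbb R^n$ are convex polyhedra, $M$ is a matrix, and $(\kappa*x)(t)=\int_0^t\kappa(t-s)x(s)\,ds$ for a scalar kernel $\kappa$. For power-law kernels we prove that nothing is retained once auxiliary states are hidden: the abstract reduction has a converse. The kernel is prescribed, and carries no information about the set to be realized.

The closest earlier results known to us are of three kinds.

* Fijalkow et al. (2019) prove that reachability in discrete-time linear systems is undecidable for nonconvex control sets, and Positivity-hard for polytopes. Dantam and Pouly (2021) study continuous time. Löfberg (2026) proves that stability of linear model predictive control is undecidable.
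* Rubel (1981) and Bournez and Pouly (2020) construct nonlinear differential equations whose solutions approximate all continuous functions. Linear nonlocal equations have a local approximation property of this type (Dipierro, Savin and Valdinoci, 2017; Bucur, 2017). Our realizations are exact and concern whole infinite-dimensional sets.
* Andretta and Marcone (1997) study the descriptive complexity of Cauchy problems, with an arbitrary continuous right-hand side as the variable datum.

Several known ideas enter the proofs. These are chattering (Fuller, 1963; Robbins, 1980), infinitely many steps of computation in finite time (Asarin and Maler, 1998), the convex hull form of a disjunction (Balas, 1998), and the duality between unique continuation and approximation.

Throughout, $\mathbb R^d$ has the maximum norm and $L^r_d:=L^r(J;\mathbb R^d)$. An *arc* is an absolutely continuous function on $J$. The space $A^1_d$ of arcs in $\mathbb R^d$ has the norm $|x(0)|+\|\dot x\|_{L^1}$. Solutions of (2) are taken in $A^1_n$. A *Suslin set* (or analytic set) is a continuous image of a Polish space; the empty set is included.

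## 2. Main assumptions and results

The following condition is always in force.

**(K0).** The kernel $\kappa$ is real analytic at every point of $]0,1]$, and $\|\kappa\|_{L^1(0,1)}\le1$.

The bound is only a normalization, since a constant factor can be moved into $M$. Each theorem uses one of two further conditions.

**(K1).** The kernel is not an exponential polynomial. That is, it solves no nontrivial homogeneous linear differential equation with constant coefficients.

**(K2).** If $0<b<1$, $f\in L^\infty(0,b)$ and $\int_0^b\kappa(t-s)f(s)\,ds=0$ for all $t\in\,]b,1]$, then $f=0$.

Condition (K2) holds if $\kappa(t)=\int e^{-\lambda t}d\mu(\lambda)$ for a positive measure $\mu$ on $[0,\infty[$ whose support has a finite accumulation point. Indeed, by uniqueness of Laplace transforms, the entire function $\lambda\mapsto\int_0^be^{\lambda s}f(s)\,ds$ then vanishes on that support, and hence everywhere. Up to normalization this covers $t^{-\alpha}$ for $0<\alpha<1$, $(1+t)^{-\alpha}$ for $\alpha>0$, and $(1-e^{-t})/t$.

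A *model* consists of a matrix $M$ with entries in $\{0,1\}$, a rational polyhedron $E$, and polyhedra $\Omega_a$, $a\in[0,1]$. The latter are given by a fixed finite list of linear inequalities whose coefficients are rational polynomials in $a$ of degree at most two. The model is *conic* if $E$ is a cone, and *bounded* if $E$ is a polytope.

We observe the first $d$ components $y$ of $x$, and put

$$\mathrm{Sol}(a):=\{y:\ x\text{ solves (2) with }\Omega=\Omega_a\},\qquad \mathrm{Att}(a):=\{y(1):y\in\mathrm{Sol}(a)\}.$$

A subset of a Banach space is a *convex image* if it is the image, under a bounded linear map, of a closed convex subset of a separable Banach space. The full solution set of (2) is closed and convex in $A^1_n$. Hence $\mathrm{Sol}(a)$ and $\mathrm{Att}(a)$ are always convex images.

The work divides as follows.

**(I).** Sections 3 and 4 supply the tools. The main one is a constant polytope that can force any infinite switching sequence over a given finite alphabet.

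**(II).** Section 5 treats the inclusion. Under (K2), one conic model produces all convex images in $A^1_d$, and one bounded model produces all closed convex subsets of the Lipschitz unit ball (Theorem 1). This gives all control-to-state maps with closed convex graph (Corollary 1). Under (K1), one conic model produces all convex Suslin subsets of $\mathbb R^d$ as attainable sets (Theorem 2). The exact complexity of solvability follows (Theorem 3).

**(III).** Section 6 shows, under (K1), that no Borel dual problem or system of optimality is exact for this class (Theorem 4). Section 7 transfers the results to memoryless inclusions in Banach spaces.

Theorems 2–4 depend on the space $A^1$, which is the state space of Mokhtar-Kharroubi (2023). If derivatives are required to lie in $L^r$ with $r>1$, weak compactness makes attainable sets $\sigma$-compact. Theorem 1(ii), by contrast, involves only Lipschitz arcs.

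Our inclusions also contain state constraints. The existence and Lipschitz arguments of that paper need nonempty velocity sets at every state and control, so they do not apply here.

## 3. The preliminaries

### 3.1. Convex images

Let $Y$ be a Banach space, and let a sequence $(\ell_j)\subset Y^*$ separate its points. A *system* $\mathcal H$ is a countable family of homogeneous linear inequalities, each involving finitely many of the real quantities

$$\ell_j(y),\quad\theta,\quad\Lambda,\quad\xi_1,\xi_2,\dots,$$

and containing all the inequalities $0\le\xi_n\le\xi_{n+1}$. Let $S(\mathcal H)$ be the set of $y\in Y$ for which $\mathcal H$ can be satisfied with $\theta=1$ and $\xi_n\to\Lambda$. We write $\xi_0:=0$ and $\lambda_n:=\xi_n-\xi_{n-1}$.

**Proposition 1** *(i). Every convex image in $Y$ has the form $S(\mathcal H)$.*

*(ii). Let $K_1,K_2,\dots$ be intervals of positive length with disjoint closures, arranged from left to right in $[0,\frac12[$ and tending to $\frac12$. A nondecreasing sequence $(\xi_n)$ tends to $\Lambda$ if and only if some arc $\xi$ has mean $\xi_n$ on each $K_n$ and equals $\Lambda$ on $[\frac12,1]$.*

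*(iii). The convex images in $\mathbb R^d$ are exactly the convex Suslin sets.*

**Proof** *(i).* Let $S=\Pi(D)$, with $D$ closed and convex in a separable Banach space $Z$. Write $D$ as a countable intersection of sets $\{\langle f_j,\cdot\rangle\le b_j\}$, and take $(z_n)$ dense in the unit ball of $Z$. By successive approximation, every element of $Z$ is a sum $\sum\lambda_nz_n$ with $\lambda\in\ell^1_+$. Thus $y\in S$ if and only if some $\lambda\in\ell^1_+$ satisfies

$$\sum_n\lambda_n\langle f_j,z_n\rangle\le b_j,\qquad \ell_j(y)=\sum_n\lambda_n\ell_j(\Pi z_n)\qquad\text{for all }j.$$

These are countably many inequalities of the form $\ell(y)+\sum c_n\lambda_n\le b$, where $\ell\in\{0,\pm\ell_j\}$ and $C:=\sup|c_n|<\infty$. Replace each of them by the family

$$\ell(y)+\sum_{n\le N}c_n\lambda_n-C(\Lambda-\xi_N)\le b\theta,\qquad N\ge1.$$

When $\xi_N\uparrow\Lambda$, the left side is nondecreasing in $N$ and tends to $\ell(y)+\sum c_n\lambda_n$. This proves (i).

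*(ii).* If such an arc exists, its continuity at $\frac12$ gives $\xi_n\to\Lambda$. Conversely, take $\xi=\xi_n$ on $K_n$, interpolate linearly, and extend by constants. The resulting function is continuous, monotone, and affine on countably many intervals covering $J\setminus\{\frac12\}$. It is therefore an arc.

*(iii).* Convex images are convex and Suslin. Conversely, let $S=f(\mathbb N^{\mathbb N})$ be convex, with $f$ continuous. Choose successively finer countable partitions $\mathcal P_j$, $j\ge1$, of $\mathbb N^{\mathbb N}$ into cylinders of length at least $j$, on each of which $f$ oscillates by at most $2^{-j}$. Their cells form the levels of a tree, to which we add a root at level zero.

For each cell $\nu$ choose $c_\nu\in f(\nu)$, and put $c_{\rm root}=0$. Let $\Delta_\nu:=c_\nu-c_{\text{parent of }\nu}$ and $\Delta_{\rm root}:=0$. Then $|\Delta_\nu|\le2^{1-j}$ at every level $j\ge2$.

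Let $Z$ be the $\ell^1$ space on the tree with weight $2^{-j}+|\Delta_\nu|$ at a node $\nu$ of level $j$. Let $D$ consist of the nonnegative $\mu\in Z$ such that $\mu_{\rm root}=1$ and each $\mu_\nu$ is the sum of $\mu$ over the children of $\nu$. This set is closed and convex, and $\Pi\mu:=\sum\mu_\nu\Delta_\nu$ is a bounded linear map.

Indicators of branches show that $S\subset\Pi(D)$. On the other hand, each $\mu\in D$ defines a probability on the branches, hence on $\mathbb N^{\mathbb N}$, for which $f$ is integrable with mean $\Pi\mu$.

The mean of an integrable map into a convex subset of $\mathbb R^d$ belongs to that subset. Otherwise, some hyperplane through the mean has the subset on one side and so carries almost all values, and induction on $d$ gives a contradiction. Thus $\Pi(D)=S$. ∎

### 3.2. Blocks

A *block* is a finite list of affine inequalities with constant rational coefficients, imposed almost everywhere, together with polyhedral initial conditions. The inequalities may involve arcs, their derivatives, and convolutions $\kappa*g$ of arcs. Bounded measurable unknowns are allowed too, since they are derivatives of additional arcs starting at zero.

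Every arc, and every other quantity that occurs in a block, is subject to a constant rational bound. These bounds are taken large enough for the solutions we exhibit, and are usually not displayed. Blocks are combined by joining their lists. We use three rules.

**(R1) Disjunction.** Let $p_1,\dots,p_m$ be the vertices of a rational polytope, and let $Q_1,\dots,Q_m$ be rational polytopes. The fibre of $\operatorname{conv}\bigcup_i(\{p_i\}\times Q_i)$ over $p_i$ is $Q_i$. So, if one block forces a function $v$ to take only the values $p_i$, another block can impose "$\zeta(t)\in Q_i$ whenever $v(t)=p_i$".

**(R2) Homogenization.** Add a constant arc $\rho\ge0$, and replace each inequality $\ell\le b$, including the initial ones, by $\ell\le b\rho$. The new solutions are zero and the positive multiples of the old ones. Indeed, when $\rho=0$ the bounds force all arcs to vanish.

**(R3) Reduction to (2).** For each convolution $\kappa*g$ that occurs, add an arc $g'$ with $\dot g'=0$ and $g'(0)=0$, and let $M$ send the coordinate $g$ to the coordinate $g'$. Then the $g'$-component of $x+M(\kappa*x)$ is $\kappa*g$, and the original components are unchanged.

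## 4. Switching laws forced by a constant polytope

Fix $T\in\{\frac12,1\}$ and put

$$t_k:=T(1-2^{-k}),\qquad I_k:=[t_k,t_{k+1}[,\qquad [f]_k:=\frac1{|I_k|}\int_{I_k}f\qquad(k\ge0).$$

The $e_i$ are unit coordinate vectors. Superscripts in the next proposition are read modulo 3.

**Proposition 2** *(i). The block*

$$\chi^i\ge0,\quad \sum_{i=0}^2\chi^i\le1,\quad \ddot G^i=8\chi^i+\chi^{i+1}-6\chi^{i+2},\quad G^i\ge0,\quad \dot h=-\sum_{i=0}^2\chi^i,\quad h\ge0,$$

$$G(0)=T^2(1,\tfrac12,0),\qquad\dot G(0)=T(-4,1,0),\qquad h(0)=T,$$

*in which $G$, $\dot G$ and $h$ are arcs, has exactly one solution. It satisfies $\chi=e_{k\bmod3}$ on $I_k$ and $\chi=0$ on $[T,1]$, almost everywhere.*

*(ii). Let $z,z'$ be measurable unknowns with values in a fixed rational cube. The conditions*

$$[z]_0=z^0,\qquad[z]_{k+1}=[z']_k\quad(k\ge0) \tag{3}$$

*can be imposed by a block in which $z^0$ enters only the initial conditions, and enters them linearly.*

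**Proof** *(i).* Put $\tau:=|I_k|$. We show by induction that, at time $t_k$,

$$(G^k,G^{k+1},G^{k+2})=\tau^2(4,2,0),\qquad(\dot G^k,\dot G^{k+1},\dot G^{k+2})=\tau(-8,2,0). \tag{4}$$

This holds for $k=0$. If it holds for $k$, then

$$0\le G^k(t_{k+1})=-\int_{I_k}(t_{k+1}-t)\big(8-\ddot G^k(t)\big)\,dt.$$

Now $\ddot G^k\le8$, with equality only for $\chi=e_{k\bmod3}$. So this value of $\chi$ is forced on $I_k$. With $s=t-t_k$, the three functions are then

$$4(\tau-s)^2,\qquad2\tau^2+2\tau s-3s^2,\qquad s^2/2.$$

They are nonnegative on $[0,\tau]$, and at $s=\tau$ they give (4) for $k+1$. At time $T$ the arcs $G$, $\dot G$ and $h$ vanish, and $h\ge0$ forces $\chi=0$ afterwards. These formulas also prove existence.

*(ii).* Add arcs $R^0,R^1,R^2$ with $R^0(0)=R^1(0)=0$ and $R^2(0)=Tz^0$. By (R1), impose

$$\dot R^i=z',\qquad\dot R^{i-1}=-2z,\qquad R^{i+1}=0\qquad\text{whenever }\chi=e_i.$$

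The arc $R^k$ vanishes at $t_k$. It gains $|I_k|[z']_k$ on $I_k$, loses $2|I_{k+1}|[z]_{k+1}$ on $I_{k+1}$, and must vanish on $I_{k+2}$. Since $|I_k|=2|I_{k+1}|$, this is possible exactly when $[z]_{k+1}=[z']_k$. Likewise, the vanishing of $R^2$ on $I_1$ means $[z]_0=z^0$. Under (3), the arcs so defined are uniformly Lipschitz and tend to zero at $T$. ∎

From now on, the conditions of the blocks we add are switched off by (R1) when $\chi=0$, unless stated otherwise. The bounds, and any requirement that an arc be constant, remain in force on all of $J$. Auxiliary arcs can thus be continued as constants on $[T,1]$.

Consider an alphabet $\{0,\dots,m-1\}$. Put $B:=3m$ and, for a sequence $\sigma$ of letters,

$$a(\sigma):=\sum_{k\ge0}3\sigma_kB^{-k-1}\in[0,1].$$

**Proposition 3** *There is a block with an unknown $v$, in which a parameter $a$ enters only through the initial value $z^0=(a,a^2)$ in (3), with the following property. If $a=a(\sigma)$, the block is solvable, and every solution has $v=e_{\sigma_k}$ almost everywhere on $I_k$, for all $k$.*

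**Proof** Define affine maps of $[0,1]^2$ into itself, and a function $\delta$, by

$$H_i(a,c):=\Big(\frac{a+3i}B,\ \frac{c+6ia+9i^2}{B^2}\Big),\qquad\delta(a,c):=c-a^2. \tag{5}$$

Then $\delta\circ H_i=B^{-2}\delta$. Impose (3), together with

$$(v,z,z')\in P:=\operatorname{conv}\bigcup_i\{(e_i,H_i\zeta,\zeta):\zeta\in[0,1]^2\}.$$

A point of $P$ has $z'=\sum v_i\zeta_i$ and $z=\sum v_iH_i\zeta_i$ for some $\zeta_i=(a_i,c_i)\in[0,1]^2$. Apply the identity

$$\delta\Big(\sum v_i\zeta_i\Big)=\sum v_i\delta(\zeta_i)+\sum_{i<j}v_iv_j(a_i-a_j)^2$$

to both sums. It gives

$$B^2\delta(z)-\delta(z')=\sum_{i<j}v_iv_j\Big(\big(a_i-a_j+3(i-j)\big)^2-(a_i-a_j)^2\Big)\ge3\sum_{i<j}v_iv_j. \tag{6}$$

For any solution, $([v]_k,[z]_k,[z]_{k+1})\in P$ by convexity, and $\delta([z]_0)=0$. By (6), all the numbers $\delta([z]_k)$ are nonpositive, and they tend to $-\infty$ if one of them is negative. Since $\delta\ge-1$ on the square, they all vanish. Using (6) again, each $[v]_k$ is a vertex $e_{i_k}$.

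Thus $[z]_k=H_{i_k}[z]_{k+1}$. The first coordinates of the maps $H_i$ have disjoint ranges, so $i_k=\sigma_k$ by induction. Finally, $v$ takes values in the simplex and its mean on $I_k$ is a vertex. It therefore equals that vertex almost everywhere on $I_k$.

For existence, take $v,z,z'$ constant on each $I_k$, with $[z]_k=(b_k,b_k^2)$ and $b_k=a(\sigma_k,\sigma_{k+1},\dots)$. ∎

By (R1), we may now attach a polytopic condition to each letter, and impose the condition of $\sigma_k$ on $I_k$. The sequence $\sigma$ is arbitrary and affects only $a$.

## 5. The control of polyhedral integro-differential inclusions

### 5.1. Reading the memory

We build a block that tests an *input* $w$. An input is a fixed finite number of arcs bounded by one, some of which are required to be constant. Let $W$ be the set of inputs, and let $\mathcal A$ be the Banach space of bounded affine functions on $W$, with the supremum norm.

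A *channel* is a scalar arc $g$ with $g(0)=0$ and $|\dot g|\le1$. Its derivative will be prescribed by the letters, in such a way that it depends linearly on $w$. The *signals* are the constant $1$, the components of $w$, and the convolutions $\kappa*g$ of the channels. By (K0), all signals are bounded by one.

Introduce unknowns $z=(\alpha,\beta)$ and $z'=(\alpha',\beta')$ in $[-1,1]^2$, linked by (3) with $z^0=0$. Each letter carries one of the following instructions.

| Instruction | Condition imposed |
|---|---|
| wait | $z'=(\alpha,\beta)$ |
| load $f$, for a signal $f$ | $z'=(\alpha,f)$ |
| halve | $z'=(\alpha,\beta/2)$ |
| plus, minus | $z'=((\alpha\pm\beta)/2,\ \beta/2)$ |
| test | $\alpha\le0$ and $z'=(0,0)$ |

The means $(\alpha_k,\beta_k):=[z]_k$ obey the same rules, with $[f]_k$ in place of $f$. Hence, for a fixed $\sigma$, they are elements of $\mathcal A$ of norm at most one.

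The block has a solution with input $w$ if and only if $\alpha_k(w)\le0$ at every test. Necessity follows by averaging. For sufficiency, take $z$ constant on each $I_k$ and define $z'$ by the table. We then say that $w$ is *accepted*.

We say that the block *holds* $A\in\mathcal A$ at step $k$ if $\alpha_k=2^{-l}A$ for some integer $l$. It holds zero at the start and after each test.

Put $\kappa_1(t):=\int_0^t\kappa$. Suppose a channel is *idle* from a time $b<T$, meaning that $\dot g=0$. As long as it stays idle, its signal is

$$(\kappa*g)(t)=\int_0^b\kappa_1(t-s)\dot g(s)\,ds.$$

The function $\kappa_1$ is holomorphic near $[T-b,T]$. So the right side has, near $T$, a norm-convergent expansion in $\mathcal A$:

$$\sum_{j\ge0}\Phi_j\,(T-t)^j,\qquad\Phi_j=\frac{(-1)^j}{j!}\int_0^b\kappa_1^{(j)}(T-s)\,\dot g(s)\,ds. \tag{7}$$

A constant signal has such an expansion with a single term. At a given stage, call $\Phi\in\mathcal A$ *readable* if it lies in the closed linear span of the coefficients of the constant signals and of the idle channels.

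**Proposition 4** *Suppose the block holds $A$, the functional $\Phi$ is readable, and $\varepsilon>0$. There is a finite word without tests, keeping the idle channels idle, after which the block holds some $A'$ with $\|A'-A-\Phi\|<\varepsilon$.*

**Proof** First, we can add $c[f]_k$ to $A$, for any signal $f$, any future step $k$ and any dyadic rational $c$. Indeed, suppose $\alpha=2^{-l}A$, and write $2^{-l}c=\pm p2^{-q}$ with integers $p,q\ge0$. Wait until step $k$, load $f$, halve $q$ times, and apply plus or minus $p$ times. The result is

$$\alpha=2^{-p-l}\big(A+c[f]_k\big).$$

By approximation and addition, it suffices to treat $\Phi=\sum_{j\le N}c_j\Phi_j$, where the $\Phi_j$ belong to one signal $f$. We use induction on $N$, the empty sum being trivial. Let $b_j>0$ be the mean of $(T-t)^j$ on $I_0$. Then

$$[f]_k=\sum_{j\le N}b_j2^{-jk}\Phi_j+O\big(2^{-(N+1)k}\big)\quad\text{in }\mathcal A.$$

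Choose $k$ large, and then a dyadic $c$ close to $c_N2^{Nk}/b_N$. This gives

$$\|c[f]_k-c_N\Phi_N-\Phi'\|<\varepsilon/2$$

for some combination $\Phi'$ of $\Phi_0,\dots,\Phi_{N-1}$. Add $c[f]_k$, and apply the induction hypothesis to $\Phi-c_N\Phi_N-\Phi'$ with tolerance $\varepsilon/2$. The coefficients of $\Phi'$ may be very large. This does no harm, since the later sampling times are chosen afterwards. ∎

A *task* is a pair $(L,\varepsilon)$ with $L\in\mathcal A$ and $\varepsilon>0$. A word *carries it out* if it makes the block hold some $A$ with

$$\|A-(L-\varepsilon)\|<\varepsilon, \tag{8}$$

and then ends with its only test. By (8), $L-2\varepsilon<A<L$ on $W$. Therefore, if $\sigma$ carries out one after another all the tasks $(L_j,1/i)$, $i,j\ge1$, then

$$w\text{ is accepted}\iff L_j(w)\le0\text{ for all }j. \tag{9}$$

### 5.2. Solution sets and control-to-state maps

Let $\mathbb B_d:=\{y\in A^1_d:\ |y|\le1,\ |\dot y|\le1\text{ a.e.}\}$.

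**Theorem 1** *For each $d\ge1$ there are a conic model and a bounded model such that, for every kernel satisfying (K0) and (K2), the following holds.*

*(i). For the conic model, the sets $\mathrm{Sol}(a)$, $a\in[0,1]$, are exactly the convex images in $A^1_d$.*

*(ii). For the bounded model, they are exactly the closed convex subsets of $\mathbb B_d$.*

**Proof** Take $T=1$. The input is $w=(y,\xi,\theta,\Lambda)$, where $y\in A^1_d$, $\xi\in A^1_1$, and $\theta,\Lambda$ are constant.

Each scalar component $f$ of $(y,\xi)$ gets two channels $g_f^0$ and $g_f^1$. A letter consists of an instruction and a flag $i\in\{0,1\}$. The flag $i$ imposes

$$\dot g_f^i=f,\qquad\dot g_f^{1-i}=0\qquad\text{for all }f.$$

Thus $f=\dot g_f^0+\dot g_f^1$. One family of channels records the input while the other is idle and can be read.

For $0<b<1$, the functions $s\mapsto\kappa_1^{(j)}(1-s)$, $j\ge0$, span a dense subspace of $L^1(0,b)$. To see this, let $\omega\in L^\infty(0,b)$ annihilate them all. The function $t\mapsto\int_0^b\kappa_1(t-s)\omega(s)\,ds$ is analytic on $]b,1]$ and vanishes to infinite order at $1$, so it is zero. Differentiating and using (K2) gives $\omega=0$.

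By (7) and $|\dot g|\le1$, it follows that $\int_0^b\varphi\dot g$ is readable for every $\varphi\in L^1(0,b)$, whenever $g$ is idle from time $b$.

We claim that, after any finite word ending in a test, any task $(L,\varepsilon)$ with

$$L(w)=\sum_f\int_0^1\varphi_ff+c_1\theta+c_2\Lambda+c_3,\qquad\varphi_f\in L^1(0,1), \tag{10}$$

can be carried out. Use the following steps.

1. Wait until a time $b=t_k>0$ such that $\sum_f\int_b^1|\varphi_f|<\varepsilon/4$.
2. Set the flag to $1$. By Proposition 4, add $\sum_f\int_0^b\varphi_f\dot g_f^0$ with error less than $\varepsilon/4$. This ends at some time $b'<1$.
3. Set the flag to $0$. Add $\sum_f\int_0^b\varphi_f\dot g_f^1$ with error less than $\varepsilon/4$. This functional is readable, as one sees by extending $\varphi_f|_{[0,b]}$ by zero to $[0,b']$.
4. Add $c_1\theta+c_2\Lambda+c_3-\varepsilon$ with error less than $\varepsilon/4$, and test.

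This gives (8). By (9), any countable family of inequalities $L\le0$ of the form (10) can be imposed by a choice of $a$.

*(i).* Let $S\subset A^1_d$ be a convex image. Take for the $\ell_j$ the integrals of the components of $y$ over rational intervals, and write $S=S(\mathcal H)$ by Proposition 1(i). Choose intervals $K_n$ as in Proposition 1(ii), and interpret $\xi_n$ as the mean of $\xi$ on $K_n$.

Impose $\mathcal H$, together with $\int_K(\xi-\Lambda)=0$ for every rational interval $K\subset[\frac12,1]$. These conditions are homogeneous and of the form (10). They define a cone $\mathcal K$, and the accepted inputs are those of $W\cap\mathcal K$.

Every arc is bounded, so after (R2) the set of inputs that extend to solutions is exactly $\mathcal K$. Add the initial condition $\theta(0)=1$ and apply (R3). Proposition 1(ii) gives $\mathrm{Sol}(a)=S$. The model depends only on $d$. The converse was noted in Section 2.

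*(ii).* Omit $\xi,\theta,\Lambda$, add the condition $|\dot y|\le1$, and do not homogenize. Then $E$ is a polytope.

Let $S\subset\mathbb B_d$ be convex and closed in $A^1_d$. A sequence in $S$ that converges in $L^2_d$ has a subsequence converging weakly in $A^1_d$, so $S$ is closed in $L^2_d$. It is therefore defined by countably many inequalities of the form (10), and equals some $\mathrm{Sol}(a)$.

Conversely, the solution set of a bounded model is compact for uniform convergence, by the Arzelà–Ascoli and Mazur theorems. Hence each $\mathrm{Sol}(a)$ is a closed convex subset of $\mathbb B_d$. ∎

**Corollary 1** *Assume (K0) and (K2), and fix $d,d'\ge1$. There are a matrix $M$, a rational polyhedral cone $\widehat E$ and polyhedra $\Omega_a$ as in Section 2 with the following property. Let $1\le r<\infty$, and let $\Psi:L^r_{d'}\rightrightarrows A^1_d$ have closed convex graph. Then there is $a\in[0,1]$ such that, for every $u\in L^r_{d'}$, the set $\Psi(u)$ consists exactly of the first $d$ components of the solutions of*

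$$\big(x+M(\kappa*x),\ u,\ \dot x\big)\in\widehat E\ \text{ a.e.},\qquad x(0)\in\Omega_a.$$

**Proof** The set $\{(y,\int_0^{\cdot}u):y\in\Psi(u)\}$ is a convex image in $A^1_{d+d'}$. Realize it by Theorem 1(i), and add the condition that $u$ be the derivative of the last $d'$ observed components. ∎

For instance, every bounded linear operator from $L^r_{d'}$ to $A^1_d$, causal or not, is realized by the same cone. By Theorem 1(ii), every arc of $\mathbb B_d$ is the only observed solution of a fixed bounded model, for a suitable $a$. So constant polytopic data guarantee no regularity beyond the Lipschitz property, even with an entire kernel.

**Remark 1** Both parts of Theorem 1 fail if $\kappa$ is an exponential polynomial. In that case the past of a solution at time $\frac12$ affects its future only through finitely many linear functionals, say $N$ of them, including $x(\frac12)$. Two solutions on which these agree can be spliced at $\frac12$.

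Suppose the observed set were $\{y\in\mathbb B_d:\ y(t+\frac12)=y(t)\text{ for }t\le\frac12\}$. Take $N+2$ solutions with affinely independent observed parts. Two convex combinations of them have the same $N$ functionals but different observed parts. Their splice is not periodic, a contradiction.

We do not know whether Theorem 1 holds for kernels that satisfy (K1) but not (K2).

### 5.3. Attainable sets

Under (K1) alone, the memory need not determine the past. It can nevertheless store any finite list of numbers and return them, to any accuracy, as often as required.

**Theorem 2** *For each $d\ge0$ there is a conic model such that, for every kernel satisfying (K0) and (K1), the sets $\mathrm{Att}(a)$, $a\in[0,1]$, are exactly the convex Suslin subsets of $\mathbb R^d$.*

**Proof** By Proposition 1, it suffices to realize every set $S(\mathcal H)\subset\mathbb R^d$, the $\ell_j$ being the coordinates.

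Take $T=\frac12$. The input is $w=(y,\xi,\theta,\Lambda)$, and now $y$ is constant as well as $\theta$ and $\Lambda$. By (R1), impose $\xi=\Lambda$ whenever $\chi=0$, that is, on $[\frac12,1]$.

We use one channel $g$ and one further arc $q$ with $q(0)=0$. Add three letters, which act as *wait* on $(\alpha,\beta)$:

$$\text{copy: }\dot q=\beta,\qquad\text{write: }\dot g=q,\qquad\text{erase: }\dot q=-4\beta.$$

In every other case $\dot q$ and $\dot g$ are zero. These letters are used only in the word "load $\xi$, copy, write, erase".

Suppose this word starts at step $k$. Then $\dot g=|I_{k+1}|\,[\xi]_k$ on $I_{k+2}$, and $q$ returns to zero because $|I_{k+1}|=4|I_{k+3}|$. For $t>t_{k+3}$, the word adds $[\xi]_k\,\psi_k(t)$ to the signal $\kappa*g$, where

$$\psi_k(t):=|I_{k+1}|\int_{I_{k+2}}\kappa_1(t-s)\,ds.$$

Each $\psi_k$ is analytic near $[\frac12,1]$.

*Claim.* For every $k_0$, the functions $\psi_k$, $k\ge k_0$, span an infinite-dimensional subspace of $C([\frac34,1])$.

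Suppose their span $V$ is finite-dimensional, and let a measure $\nu$ on $[\frac34,1]$ annihilate $V$. The function

$$F(s):=\int\kappa_1(t-s)\,d\nu(t)$$

is analytic on $[0,\frac34[$ and has mean zero on every $I_{k+2}$, $k\ge k_0$. Its zeros accumulate at $\frac12$, so $F=0$. Hence all translates $\kappa_1(\cdot-s)$, $0\le s<\frac34$, belong to $V$. Differentiation at $s=0$ puts all derivatives of $\kappa$ in $V$. They are then linearly dependent on $[\frac34,1]$, and by analyticity on $]0,1]$. This contradicts (K1) and proves the claim.

We can therefore start the storing word at successive steps $k_1<k_2<\cdots$, each as late as we wish, so that $\psi_{k_1},\psi_{k_2},\dots$ are linearly independent. Put $\xi_n:=[\xi]_{k_n}$. After $N$ such words, the signal of the idle channel is

$$\sum_{n\le N}\xi_n\psi_{k_n}(t).$$

The vectors $\big(\psi_{k_n}^{(j)}(\frac12)\big)_{n\le N}$, $j\ge0$, span $\mathbb R^N$. Otherwise a nontrivial combination of the $\psi_{k_n}$ would vanish to infinite order at $\frac12$, and hence on $[\frac12,1]$. Thus every linear combination of $\xi_1,\dots,\xi_N$ is readable.

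Enumerate the tasks $(L,1/i)$, where $L\le0$ runs through $\mathcal H$. Before each task, store at least one new $\xi_n$, and enough of them to include those occurring in $L$. Then carry out the task by Proposition 4.

By (9), an input extends to a solution exactly when it satisfies $\mathcal H$ and $\xi=\Lambda$ on $[\frac12,1]$. Apply (R2), add $\theta(0)=1$, and apply (R3). Proposition 1(ii), with $K_n=I_{k_n}$, gives $\mathrm{Att}(a)=S(\mathcal H)$. ∎

For example, the union of the open Euclidean unit disc with a non-Borel Suslin subset of its boundary is convex. So attainable sets need not be Borel, already for $d=2$.

### 5.4. Existence of solutions

To treat rational data, we first remove the real parameter when $\sigma$ is computable. The stack coding below is that of Siegelmann and Sontag (1995). The use of heavy discounting to make a prescribed orbit optimal goes back to Boldrin and Montrucchio (1986); compare also Löfberg (2026).

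**Proposition 5** *From a program computing $\sigma$, one can compute a block with rational initial conditions which is solvable and forces $v=e_{\sigma_k}$ on $I_k$, for all $k$.*

**Proof** We construct rational polytopes $P'$ and $P'_0$ with two properties. There is a sequence with $\zeta_0\in P_0'$ and $(\zeta_k,\zeta_{k+1})\in P'$ for all $k$. For every such sequence, the first two coordinates of $\zeta_0$ are $(a,a^2)$, where $a=a(\sigma)$.

This suffices. Impose $(\zeta,\zeta')\in P'$ pointwise, link the means by Proposition 2(ii), and use those two coordinates as the initial value in Proposition 3.

*Step 1: a machine.* Take a two-stack machine that runs forever. Its control states are labelled by letters or by a blank, and the successive nonblank labels spell $\sigma$. Code the control state by a unit vector, and a stack $d_1d_2\dots$ with $d_j\in\{1,3\}$ by $s=\sum d_j4^{-j}$. Push and pop are then affine.

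Put $\operatorname{sat}x:=x^+-(x-1)^+$. The bits "the stack is nonempty" and "its top is 3" are $\operatorname{sat}(4s)$ and $\operatorname{sat}(4s-2)$. Negation and conjunction of bits are $1-e$ and $(e+e'-1)^+$. A candidate stack value $x\le4$, nonnegative when selected, is selected by a bit $e$ through $(x-4+4e)^+$.

So one step of the machine is computed by a finite circuit whose gates are positive parts of rational affine functions. The vector $p_k$ of gate values, which includes the configuration, satisfies

$$p_k=(Up_k+Vp_{k-1}+b)^+\qquad(k\ge1). \tag{11}$$

Here $U$ is strictly lower triangular, so (11) determines the sequence from the rational vector $p_0$. The sequence has a computable bound.

Multiplying the $j$-th gate by $\epsilon^j$, for a small rational $\epsilon>0$, we may assume $\|U^\top\|\le\frac18$. Choose a rational $\eta\in\,]0,\frac12]$ with $\eta\|V^\top\|\le\frac18$.

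*Step 2: linear conditions for (11).* Keep $p_0$ fixed. For bounded sequences $p_k,\mu_k,\gamma_k$, $k\ge1$, impose

$$p_k\ge0,\qquad\pi_k:=p_k-Up_k-Vp_{k-1}-b\ge0,$$

$$0\le\mu_k\le2\cdot\mathbf 1,\qquad\nu_k:=\mathbf 1-\mu_k+U^\top\mu_k+\eta V^\top\mu_{k+1}\ge0,$$

$$\gamma_k=\langle\mathbf 1,p_k\rangle-\langle\mu_k,b\rangle+\eta\gamma_{k+1},\qquad\gamma_1=\langle\mu_1,Vp_0\rangle.$$

All these conditions are linear. Telescoping gives

$$\sum_{k\ge1}\eta^{k-1}\big(\langle\nu_k,p_k\rangle+\langle\mu_k,\pi_k\rangle\big)=\gamma_1-\langle\mu_1,Vp_0\rangle. \tag{12}$$

The right side is zero, and $\mu_k+\nu_k\ge\frac12\mathbf 1$. So in each coordinate either $p_k$ or $\pi_k$ vanishes, which is (11).

Conversely, let $(p_k)$ satisfy (11), and let $D_k$ be the diagonal $0$–$1$ matrix marking the positive coordinates of $p_k$. By the contraction principle, the equations

$$\mu_k=D_k(\mathbf 1+U^\top\mu_k+\eta V^\top\mu_{k+1})$$

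have a solution with entries in $[0,2]$. For this solution $\nu_k\ge0$, and the left side of (12) vanishes. Hence the bounded solution of the recursion for $\gamma_k$ has the required initial value.

*Step 3: the output.* Add $z_k\in[0,1]^2$. Using (R1) on the control state coded in $p_k$, impose $z_k=H_iz_{k+1}$ if its label is $i$, and $z_k=z_{k+1}$ if it is blank. Then $z_0\in H_{\sigma_0}\cdots H_{\sigma_l}([0,1]^2)$ for every $l$. By (5), this forces $z_0=(a,a^2)$, and that value is feasible. Now take $\zeta_k:=(z_k,p_k,\mu_{k+1},\gamma_{k+1})$. ∎

We use the following classical facts.

* The trees on $\mathbb N$ with an infinite branch form a complete Suslin set, which is therefore not Borel (Kechris, 1995, Theorem 27.1).
* A Suslin set with Suslin complement is Borel (ibid., Theorem 14.11).
* The existence of an infinite branch in a primitive recursive tree is a $\Sigma^1_1$-complete problem (Kleene; see Rogers, 1967, Chapter 16).

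**Theorem 3** *Assume (K0) and (K1).*

*(i). For the model of Theorem 2 with $d=0$, the set $\mathcal E$ of parameters $a$ for which (2) has a solution is a complete Suslin set. In particular, its complement is not Suslin.*

*(ii). Suppose also that $\kappa$ is a computable element of $L^1(0,1)$, as is $\frac12t^{-1/2}$. Then solvability of (2) for rational $M,E,\Omega$, with $E$ a cone, is $\Sigma^1_1$-complete. In particular, it is not arithmetical.*

**Proof** *(i).* The pairs $(a,x)$ such that $x$ solves (2) with $\Omega=\Omega_a$ form a closed set. So $\mathcal E$ is Suslin.

Enumerate the finite sequences of natural numbers as $s_1,s_2,\dots$, and put $\lambda(s_n):=\lambda_n$. Write $si$ for the sequence $s$ followed by $i$. To a tree $\mathcal T$ associate the system

$$\lambda(s)\ge0,\qquad\lambda(\varnothing)\le\theta,\qquad2\theta\le\Lambda,\qquad2\sum_{i\le N}\lambda(si)\le\lambda(s),\qquad\mathbf 1_{\{s\notin\mathcal T\}}\,\lambda(s)\le0,$$

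for all $s$ and $N$.

Suppose it holds with $\theta=1$ and $\Lambda=\sum_s\lambda(s)$. Level $j$ has mass at most $2^{-j}$, while the total mass is at least $2$. Hence $\lambda(\varnothing)=1$ and $2\sum_i\lambda(si)=\lambda(s)$ for every $s$. Each node of positive mass thus has a child of positive mass, and $\mathcal T$ has an infinite branch. Conversely, a branch gives a solution with $\Lambda=2$, by placing mass $2^{-j}$ on its node of level $j$.

In the proof of Theorem 2, list the tasks in a fixed order, and always take the first suitable word in a fixed enumeration. Every finite part of $\sigma$ then depends on the membership in $\mathcal T$ of finitely many nodes. So $\mathcal T\mapsto a(\sigma)$ is continuous, and $a(\sigma)\in\mathcal E$ exactly when $\mathcal T$ has an infinite branch. This proves (i).

*(ii).* Being a solution is the vanishing of a computable function on $A^1_n$, namely the integral of the constraint violations plus the initial violations. So solvability is $\Sigma^1_1$.

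If $\mathcal T$ is primitive recursive, a suitable $\sigma$ can be computed uniformly from it, for two reasons.

* Independence of $\psi_{k_1},\dots,\psi_{k_N}$ means that their Gram determinant on $[\frac34,1]$ is positive, and this determinant is a computable real.
* After a finite word, $\alpha_k$ is a combination of $1,\theta,\Lambda,\xi_1,\dots,\xi_N$ with computable coefficients. The norm of such a combination is the sum of the absolute values of its coefficients. So (8) is a strict inequality between computable reals.

Suitable words exist by the proof of Theorem 2, so a dovetailed search finds them. Now use Proposition 5 in place of Proposition 3, before homogenizing. This yields rational data for which (2) is solvable exactly when $\mathcal T$ has an infinite branch. ∎

## 6. The optimal control problem

Take the model of Theorem 3(i), and replace the initial condition $\theta(0)=1$ by $0\le\theta(0)\le1$. Call the resulting initial polyhedron $\Omega'_a$. Regarding the velocity as the control, consider the Mayer problem

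$$(P_a):\quad\inf\big\{-\theta(1):\ x\in A^1_n,\ \ (x+M(\kappa*x),\dot x)\in E\text{ a.e.},\ \ x(0)\in\Omega'_a\big\}.$$

The cost is linear, $E$ is a fixed polyhedral cone, and the zero arc is admissible. By homogeneity, the value is $-1$ if $a\in\mathcal E$ and $0$ otherwise. It is attained in both cases.

Let $\mathcal M$ be any standard Borel space, thought of as a space of multipliers. Possible choices include Lipschitz adjoint arcs, measures, distributions, and sequences of these.

**Theorem 4** *Assume (K0) and (K1).*

*(i). Let $D:[0,1]\times\mathcal M\to[-\infty,+\infty]$ be a Borel function satisfying weak duality, that is, $D(a,p)\le\operatorname{val}(P_a)$ for all $a$ and $p$. Then there is $a$ such that*

$$\sup_{p\in\mathcal M}D(a,p)\le-1<0=\operatorname{val}(P_a).$$

*(ii). There is no Borel set $\mathcal R\subset[0,1]\times\mathcal M$ such that, for every $a$, the zero arc is optimal in $(P_a)$ if and only if $(a,p)\in\mathcal R$ for some $p$.*

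**Proof** The set of $a$ such that $D(a,p)>-1$ for some $p$ is Suslin. By weak duality it is contained in $[0,1]\setminus\mathcal E$, which is not Suslin by Theorem 3. The inclusion is therefore strict, which proves (i).

In (ii), the projection of $\mathcal R$ would be a Suslin set equal to $[0,1]\setminus\mathcal E$. ∎

Thus the range condition in the strong duality theorem of Mokhtar-Kharroubi (2023, Theorem 5) cannot be dispensed with by designing another Borel dual problem. This is so even for constant polyhedral processes with an Abel kernel.

## 7. On a class of memoryless inclusions in Banach spaces

Let $A$ generate an analytic $C_0$-semigroup on a Banach space $X$, and let $b\in X$ and $c\in X^*$. After rescaling $c$, the kernel

$$\kappa(t):=\langle c,e^{tA}b\rangle$$

satisfies (K0). For each channel $g$, we have $\kappa*g=\langle c,z\rangle$, where $z$ is the mild solution of

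$$\dot z=Az+bg,\qquad z(0)=0. \tag{13}$$

Each model thus becomes an autonomous inclusion without memory. It consists of copies of (13) and finitely many scalar linear inequalities.

Condition (K1) holds exactly when the transfer function $\langle c,(\lambda-A)^{-1}b\rangle$, which is the Laplace transform of $\kappa$, is not rational. The model of Theorem 2 has a single channel. So Theorems 2, 3(i) and 4 hold with one copy of any plant (13) whose transfer function is not rational. An example is the Dirichlet heat equation on an interval, with $b$ and $c$ multiples of the indicator of a subinterval.

For Theorem 1, take $X=L^2(0,1)$, $(Az)(\lambda)=-\lambda z(\lambda)$ and $b=c=1$. Then $A$ is bounded, and $\kappa(t)=(1-e^{-t})/t$ satisfies (K0) and (K2). Hence, for given $d$ and $d'$, one autonomous closed convex process on a Hilbert space realizes all the control-to-state maps of Corollary 1.
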